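# A Generalized Trust Region SQP Algorithm without Model Accuracy Conditions, with Bounds on the Size of the Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We modify Wang's generalized trust region SQP (GTRSQP) algorithm for equality constrained optimization so that its models, which may be nonlinear and of low dimension, need not satisfy an error bound. The models are corrected by a linear term, and their variable space must capture a fixed fraction of one gradient. Suppose that the problem functions and their first two derivatives are bounded and uniformly continuous, the constraints are uniformly regular, and the models are uniformly smooth. Then the optimality residuals are square summable. In particular, they tend to zero, and only $O(\epsilon^{-2})$ of them exceed $\epsilon$. No linear system with the Jacobian of the original problem has to be solved.

For control problems with Lipschitz second derivatives and uniformly invertible linearized state equations, we build the models from coarse grids or reduced bases. If the marking parameter is small and the penalty parameter is large, we bound the size of the coarse state space after a bounded initial phase. Apart from the size inherited from that phase, the bound is a constant multiple of the largest size needed to approximate an exact state and adjoint along the iteration, to an accuracy proportional to the residual. Neither convexity nor stability of the coarse problems is assumed.

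## 1 Introduction

This paper is concerned with large nonlinear programs

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbb R^N\to\mathbb R$, $c:\mathbb R^N\to\mathbb R^M$ and $M<N$. The main examples are discretized optimal control problems. There $x=(y,u)$ consists of a state $y\in\mathbb R^M$ and a control $u$, and coarse grids or reduced bases supply inexpensive models.

The GTRSQP algorithm of Wang [22] computes a step $\hat s$ from such a model and prolongs it to $s=P_k\hat s$. Its main convergence result [22, Theorem 3.4.16] states that the criticality measure and the constraint residual tend to zero. The proof excludes a positive lower bound for their sum, and so establishes convergence along a subsequence. It assumes bounded multipliers, and it assumes that the model residuals are at least a fixed fraction of the true ones (AM5 and AM6 in [22]). It also assumes that, for some $p\in(0,1]$, the actual and predicted reductions satisfy

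$$|Ared-Pred|\le\Delta^p\|s\|\big(\kappa_1+\kappa_2\rho\|s\|+\kappa_3\rho\|m_k^c(\hat x_k)\|\big)\tag{1.2}$$

for all penalty parameters $\rho$, radii $\Delta$ and trial steps. Here $m_k^c(\hat x_k)$ is the residual of the model constraint. Condition (1.2) is AM4 in [22]. It is not enforced in the computations there, and weakening or enforcing it is posed as an open problem. We will see that the algorithm can stall if (1.2) is omitted, and that (1.2) can rule out every grid except the finest.

In Section 3 we modify the algorithm and remove (1.2). Let $r_k$ be the residual of the first order optimality conditions at iteration $k$. Theorem 3.3.5 shows that

$$\sum_k r_k^2<\infty,$$

with a bound that does not depend on $N$ or $M$. This gives convergence of the whole sequence of residuals and an $O(\epsilon^{-2})$ iteration bound. Boundedness of the multipliers is proved rather than assumed. Beyond the smoothness and boundedness assumptions of [22], we require uniformly regular constraints and uniformly continuous second derivatives. The algorithm uses products of first and second derivatives of the original problem with vectors.

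A convergence theorem for a method with reduced models should also say how large the models become. Section 4 answers this for control problems with Lipschitz second derivatives, a small marking parameter and a large penalty parameter $\rho$. Let $d_k$ be the number of grid points or reduced basis vectors in iteration $k$. Let $w_k^\circ$ be the exact state and adjoint for the control $u_k$, and let $n(w,\epsilon)$ be the least number of grid points or basis vectors with which $w$ can be approximated to accuracy $\epsilon$. Theorem 4.3.4 shows that

$$n(w_k^\circ,Cr_k)\le d_k\le d_j+C\max_{j\le i\le k}n\big(w_i^\circ,\,r_i/(C\rho)\big),\qquad k\ge j.$$

Here $j$ is any iteration at which the state and adjoint equations hold to a certain fixed accuracy, and the first such $j$ is bounded. The controls need not be near a solution, and the algorithm never computes $w_k^\circ$.

## 2 Existing Work

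The analysis in [22] extends the trust region SQP theory of Dennis, El-Alem and Maciel [8]. Heinkenschloss and Vicente [18] admit inexact linear solves, and Ziems and Ulbrich [24] admit adaptively refined discretizations. Both control the errors by tolerances that tighten during the iteration. Antil et al. [1] combine trust regions with adaptive finite elements for nonsmooth problems.

The closest recent result for general constraint models is due to Grundvig and Heinkenschloss [16, Theorem 3.2]. Their line search method drives the whole sequence of residuals to zero. Unlike ours, it uses only models and error bounds. It requires model Jacobians of uniformly full rank, whose error is at most a multiple of the model optimality residual and therefore tends to zero. The theorem bounds neither the number of iterations nor the size of the models.

The order $\epsilon^{-2}$ itself is not new. It is known for methods that solve systems with the full Jacobian [6, 14], and for unconstrained multilevel trust region methods [15].

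Optimal approximation rates are known for adaptive wavelet methods for operator equations [4, 5, 12] and linear-quadratic control problems [7], and for low-rank methods for linear equations [2]. It is shown in [4] that stability of the coarse problems can be dispensed with. These results compare the iterates with one fixed solution. In Section 4 the object of comparison moves along a nonconvex optimization path, which need not converge. We know of no earlier bound of this kind for an SQP method.

Several of our tools are borrowed.

- The merit function is of the type introduced by Di Pillo and Grippo [9] and used for control problems in [17]. The penalty update follows the idea of [13], and dividing the merit function by the penalty parameter is a device from [3].
- The linear correction and the condition on the prolongation are those of unconstrained multilevel methods [15, 20]. Radii proportional to a gradient appear in [11].
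- The refinement rule is Dörfler's [10], and the comparison in Lemma 4.3.2 adapts an argument of [12].
- Paying for new terms by deleting small ones is an idea from sparse convex optimization [19, 23].

## 3 A Generalized Trust Region SQP Algorithm

All vector norms are Euclidean, and derivatives carry the induced operator norms.

### 3.1 Formulation of the Algorithm

#### 3.1.1 The Merit Function

We treat the multiplier as a variable and write $z=(x,\lambda)$. The Lagrangian and the residual are

$$l(z)=f(x)+\lambda^Tc(x),\qquad r(z)=\|\nabla_xl(z)\|+\|c(x)\|.$$

Let $J(x)$ be the Jacobian of $c$. We set $W=J^T$ for a general problem, or $W=(I,0)^T$ for a control problem. Thus $JW$ is $JJ^T$ or the partial Jacobian $c_y$. Define

$$q(z)=W(x)^T\nabla_xl(z),\qquad h(z)=(q(z),c(x)).$$

For a control problem, $h=0$ consists of the adjoint and state equations. If $JW$ is invertible, then $q=0$ determines $\lambda$ from $x$, and (1.1) is equivalent to minimizing $l$ subject to $h=0$. Our merit function is

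$$\Phi_\rho(z)=l(z)+\frac\rho2\|h(z)\|^2.$$

It is the augmented Lagrangian of [22] plus the term $\frac\rho2\|q\|^2$. We abbreviate $g_k=\nabla\Phi_{\rho_k}(z_k)$, $h_k=h(z_k)$ and $r_k=r(z_k)$.

#### 3.1.2 The Models

In iteration $k$ we choose a prolongation $P_k$ from the model space into $\mathbb R^{N+M}$. Let $\Pi_k$ be the orthogonal projection onto its range. For a fixed marking parameter $\theta\in(0,1)$ we require

$$\pi_k:=\|\Pi_kg_k\|\ge\theta\|g_k\|.\tag{3.1}$$

This takes the place of AM5 and AM6 in [22]. It can be checked before any step is computed, and it can always be met by enlarging the range of $P_k$.

The model problem is

$$\min m_k^l(\hat s)\quad\text{s.t.}\quad m_k^h(\hat s)=0,\quad\|P_k\hat s\|\le\Delta.\tag{3.2}$$

In practice $m_k^l$ and $m_k^h$ are coarse versions of $l$ and $h$ near $z_k$, but the theory assumes no such relation. The model merit function is

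$$\phi_k(\hat s)=m_k^l(\hat s)+\frac{\rho_k}2\|m_k^h(\hat s)\|^2+v_k^T\hat s,$$

where the vector $v_k$ is determined by $\nabla\phi_k(0)=P_k^Tg_k$.

#### 3.1.3 The Trial Step

The actual and predicted reductions are

$$Ared_k(\hat s)=\Phi_{\rho_k}(z_k)-\Phi_{\rho_k}(z_k+P_k\hat s),\qquad Pred_k(\hat s)=\phi_k(0)-\phi_k(\hat s).$$

A trial step must satisfy

$$\|P_k\hat s\|\le\Delta,\qquad Pred_k(\hat s)\ge\kappa_s\pi_k\Delta,\tag{3.3}$$

with $\kappa_s>0$ independent of $k$ and of the trial. Section 3.4 shows how to compute such steps without knowing $\kappa_s$.

#### 3.1.4 Statement of the Algorithm

**Algorithm 3.1.1**

1. *Choose $z_0$, $\theta,\eta,\alpha\in(0,1)$, $\beta,\Delta_{\max}>0$ and $\rho_{-1}\ge1$. Set $k=0$.*
2. *If $r_k=0$, stop.*
3. *Let $\rho_k$ be the first of $\rho_{k-1},2\rho_{k-1},4\rho_{k-1},\dots$ for which $\|h_k\|\le\|\nabla\Phi_{\rho_k}(z_k)\|$.*
4. *Choose $P_k$ satisfying (3.1) and models $m_k^l,m_k^h$. Set $\Delta=\min\{\Delta_{\max},\beta\pi_k/\rho_k\}$.*
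5. *Compute $\hat s$ satisfying (3.3).*
6. *If $Ared_k(\hat s)<\eta\,Pred_k(\hat s)$, replace $\Delta$ by $\alpha\Delta$ and go to 5. Otherwise set $\hat s_k=\hat s$, $\Delta_k=\Delta$ and $z_{k+1}=z_k+P_k\hat s_k$, increase $k$ and go to 2.*

### 3.2 Comparison with the Original GTRSQP Algorithm

Some change to the algorithm of [22] is necessary if (1.2) is dropped. The coarse grid models in [22, Section 4.4] keep a subset of the state components, the same components of $c$, and all controls. Consider

$$f=\tfrac12u^2,\qquad c=(y_1-1,\;2y_1+y_2+1),$$

with starting point zero. The adjoint multipliers vanish.

The model that keeps only the first state component satisfies AM5 and AM6 of [22]. Each of its trial steps reduces $|y_1-1|$, and so has $y_1>0$ and $y_2=0$. At such a point $f\ge0$ and $\|c\|^2=2+2y_1+5y_1^2>2$. Hence every trial step is rejected.

### 3.3 Global Convergence Theory

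#### 3.3.1 Assumptions on the Problem and Models

Let $\Omega\subset\mathbb R^N$ be an open convex set that contains the closed ball of radius $\Delta_{\max}$ about every $x_k$.

**A1.** $f$ and $c$ are of class $C^2$ on $\Omega$.

**A2.** $f$, $c$ and their first and second derivatives are bounded on $\Omega$, and the second derivatives are uniformly continuous.

**A3.** $J(x)W(x)$ is invertible, with uniformly bounded inverse on $\Omega$.

The next assumption is used only where it is mentioned.

**A4.** The second derivatives of $f$ and $c$ are Lipschitz continuous on $\Omega$.

The assumptions on the models concern only smoothness and scaling.

**AM1.** The gradients of $m_k^l$ and $\frac12\|m_k^h\|^2$ are Lipschitz continuous on the first trust region of iteration $k$, with a constant independent of $k$.

**AM2.** There is $\kappa_{lp}>0$ such that $\|P_k\hat s\|\ge\kappa_{lp}\|\hat s\|$ for all $\hat s$ and $k$.

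Below, $a$ and $C$ denote positive constants whose values may change from line to line. Subscripted constants are fixed. A *constant* may depend on the bounds in the assumptions in force, on $\|\lambda_0\|$, and on $\alpha,\beta,\eta,\kappa_s,\Delta_{\max}$. It does not depend on $k$, $N$, $M$, $\theta$ or $\rho_{-1}$.

#### 3.3.2 Properties of the Predicted Reduction

**Lemma 3.3.1** *Let AM1 and AM2 hold. For $\hat s,\hat s'$ in the trust region,*

$$|Pred_k(\hat s)+g_k^TP_k\hat s|\le C\rho_k\|P_k\hat s\|^2,\tag{3.4}$$

$$|Pred_k(\hat s)-Pred_k(\hat s')|\le C\pi_k\|P_k(\hat s-\hat s')\|.\tag{3.5}$$

*Here $C$ depends only on $\beta$ and the constants in AM1 and AM2.*

**Proof:** Since $\rho_k\ge1$, the gradient of $\phi_k$ has Lipschitz constant $C\rho_k$. By AM2, every vector $\hat d$ satisfies

$$|\nabla\phi_k(\hat s)^T\hat d-g_k^TP_k\hat d|\le C\rho_k\|P_k\hat s\|\,\|P_k\hat d\|.$$

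Integration from $0$ to $\hat s$ gives (3.4). For (3.5), integrate from $\hat s'$ to $\hat s$ and use $|g_k^TP_k\hat d|\le\pi_k\|P_k\hat d\|$ and $\rho_k\Delta\le\beta\pi_k$. □

#### 3.3.3 Behavior of the Multipliers and the Penalty Parameter

We begin with an estimate that is unaffected by increases of the penalty parameter.

**Lemma 3.3.2** *Let A1–A3 hold. Then $\|h_k\|+\|\lambda_k\|\le C$ for all iterates, and*

$$\sum_k Ared_k(\hat s_k)/\rho_k\le C.\tag{3.6}$$

**Proof:** The identity $q=W^T\nabla f+(JW)^T\lambda$ gives

$$\|\lambda\|\le C(1+\|h(z)\|)\qquad\text{for }x\in\Omega.\tag{3.7}$$

Since $f$ and $c$ are bounded, it follows that $\Phi_{1/2}(z)\ge-C(1+\|h\|)+\frac14\|h\|^2$. Thus $\Phi_{1/2}$ has an infimum $\Phi_{\rm low}\ge-C$ on $\Omega\times\mathbb R^M$. For $\rho\ge1$ put

$$\Psi(z,\rho)=\frac{\Phi_\rho(z)-\Phi_{\rm low}}{\rho-\frac12}=\frac{\Phi_{1/2}(z)-\Phi_{\rm low}}{\rho-\frac12}+\frac12\|h(z)\|^2.\tag{3.8}$$

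The second expression shows that $\Psi$ is nonincreasing in $\rho$ and that $\Psi\ge\frac12\|h\|^2$. The first shows that an accepted step lowers $\Psi$ by at least $Ared_k(\hat s_k)/\rho_k\ge0$. Since $\Psi(z_0,1)\le C$, we obtain (3.6) and $\|h_k\|\le C$. Inequality (3.7) then bounds $\lambda_k$. □

Consequently, all iterates and trial points lie in the product of $\Omega$ with a ball of constant radius. On this convex set, $l$, $\nabla l$, $\nabla^2l$, $h$ and the Jacobian $h'$ are bounded. Moreover, $h'$ has a nondecreasing modulus of continuity $\omega$, and $\omega(t)\le Ct$ under A4.

**Lemma 3.3.3** *Let A1–A3 hold. There is a constant $\bar\rho$ such that the test in step 3 is passed by every $\rho\ge\bar\rho$. Hence $\rho_k\le C\rho_{-1}$, and $\rho_k=\rho_{-1}$ for all $k$ if $\rho_{-1}\ge\bar\rho$. Furthermore,*

$$\rho_k\|h_k\|+r_k\le C\|g_k\|,\qquad\|g_k\|\le C\rho_k.\tag{3.9}$$

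**Proof:** Let $\rho\ge1$ and $g=\nabla\Phi_\rho(z_k)=(g_x,g_\lambda)$. Differentiation gives

$$g_\lambda=c+\rho JWq,\qquad W^Tg_x=q+\rho W^Tq_x^Tq+\rho(JW)^Tc,$$

where $q_x$ is the partial Jacobian of $q$. By A3, the first identity yields $\rho\|q\|\le C(\|g\|+\|c\|)$, and the second yields $\rho\|c\|\le C(\|g\|+\rho\|q\|)$. Together they give

$$\rho\|h_k\|\le C_0(\|g\|+\|h_k\|).\tag{3.10}$$

If $\rho\ge\bar\rho:=\max\{1,2C_0\}$, this implies $\|h_k\|\le\|g\|$.

Once the test is passed, (3.10) gives $\rho_k\|h_k\|\le2C_0\|g_k\|$. The remaining estimates follow from $g_k=\nabla l(z_k)+\rho_kh'(z_k)^Th_k$ and $r_k\le\sqrt2\,\|\nabla l(z_k)\|$. □

In particular, $r_k>0$ implies $\pi_k>0$. The next lemma takes over the role of (1.2).

**Lemma 3.3.4** *Let A1–A3, AM1 and AM2 hold. There is $\gamma>0$ such that every iteration accepts a step with*

$$\Delta_k\ge\gamma\pi_k/\rho_k,\tag{3.11}$$

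*after at most $\log(\beta/\gamma)/\log(1/\alpha)$ rejections. The number $\gamma$ depends only on constants, on $\omega$ and on $\theta$. Under A4 it is a constant.*

**Proof:** Let $s=P_k\hat s$ be a trial step and $h_+=h(z_k+s)$. Then

$$\|h_+\|^2-\|h_k\|^2-2h_k^Th'(z_k)s=\|h_+-h_k\|^2+2h_k^T\big(h_+-h_k-h'(z_k)s\big).$$

Together with the bound on $\nabla^2l$, this gives

$$|Ared_k(\hat s)+g_k^Ts|\le C\rho_k\big(\Delta^2+\|h_k\|\,\omega(\Delta)\Delta\big).$$

By (3.3) and (3.4),

$$\left|\frac{Ared_k(\hat s)}{Pred_k(\hat s)}-1\right|\le C\frac{\rho_k\Delta}{\pi_k}+C\frac{\rho_k\|h_k\|}{\pi_k}\,\omega(\Delta).$$

The last term is at most $C\omega(\Delta)/\theta$, by (3.1) and (3.9). Under A4 it is also at most $C\rho_k\Delta/\pi_k$, because $h_k$ is bounded.

Since $\pi_k/\rho_k\le C$, there is therefore $\gamma_0>0$ such that the right hand side is at most $1-\eta$ whenever $\Delta\le\gamma_0\pi_k/\rho_k$. Such trials are accepted, and under A4 the number $\gamma_0$ is a constant. The first radius lies between $a\pi_k/\rho_k$ and $\beta\pi_k/\rho_k$. The assertions follow with $\gamma=\min\{a,\alpha\gamma_0\}$. □

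#### 3.3.4 First Order Global Convergence Result

**Theorem 3.3.5** *Let A1–A3, AM1 and AM2 hold, and let $\gamma$ be as in Lemma 3.3.4. For every $\theta\in(0,1)$ and $\rho_{-1}\ge1$, the multipliers and penalty parameters of Algorithm 3.1.1 are bounded, and*

$$\sum_k\big(\|\nabla_xl(x_k,\lambda_k)\|+\|c(x_k)\|\big)^2\le\frac{C\rho_{-1}^2}{\gamma\theta^2}.\tag{3.12}$$

*Thus the algorithm stops with $r_k=0$, or $\lim_{k\to\infty}r_k=0$. At most $C\rho_{-1}^2/(\gamma\theta^2\epsilon^2)$ iterations have $r_k\ge\epsilon$.*

**Proof:** Boundedness was shown in Lemmas 3.3.2 and 3.3.3. By the acceptance test, (3.3), (3.11) and (3.1),

$$Ared_k(\hat s_k)\ge\eta\kappa_s\gamma\theta^2\|g_k\|^2/\rho_k.$$

Inserting this into (3.6) gives

$$\sum_k\|g_k\|^2/\rho_k^2\le C/(\gamma\theta^2).\tag{3.13}$$

Now use $r_k\le C\|g_k\|$ and $\rho_k\le C\rho_{-1}$. □

The criticality measure typically used in [22] is $\|Z(x)^T\nabla_xl\|$, where the columns of $Z(x)$ span the null space of $J(x)$. It is at most $\|Z(x)\|\,r(z)$. For bounded $Z$, the theorem therefore gives the limit stated in [22, (3.59)] for the modified algorithm.

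### 3.4 Computation of the Trial Step

Steps satisfying (3.3) exist even if the constraints in (3.2) are inconsistent or rank deficient.

**Lemma 3.4.1** *Let AM1 and AM2 hold, and define $\hat d$ by $P_k\hat d=-\Pi_kg_k/\pi_k$. Let $\hat s^C$ minimize $\phi_k$ on $\{t\hat d:0\le t\le\Delta/2\}$. Then $Pred_k(\hat s^C)\ge2\kappa_s\pi_k\Delta$ for some $\kappa_s>0$ that depends only on $\beta$ and the constants in AM1 and AM2.*

**Proof:** By (3.4), $Pred_k(t\hat d)\ge t\pi_k-C\rho_kt^2$. For $t=\min\{\Delta/2,\pi_k/(2C\rho_k)\}$ this is at least $t\pi_k/2$. Since $\pi_k/\rho_k\ge\Delta/\beta$, we have $t\ge a\Delta$. □

One may thus apply any method to (3.2), and use its result whenever it predicts at least a fixed fraction of the reduction predicted by $\hat s^C$. This comparison involves only the model.

We next give conditions under which the composite steps of [22] need no such safeguard. Put $b=\|m_k^h(0)\|$, and let $\chi_k^M\ge0$ be the model criticality measure. Conditions (3.4), (3.5), (3.10)–(3.13) and (3.34) of [22], applied to our problem (3.2), imply that the quasi-normal step $\hat s^{\rm n}$ and the full step $\hat s$ lie in the trust region and satisfy

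$$\begin{aligned}
b^2-\|m_k^h(\hat s)\|^2&\ge a\,b\min\{b,\Delta\},\\
m_k^l(\hat s^{\rm n})-m_k^l(\hat s)&\ge a\,\chi_k^M(\hat s^{\rm n})\min\{\chi_k^M(\hat s^{\rm n}),\Delta\},\\
\chi_k^M(\hat s^{\rm n})&\ge\chi_k^M(0)-C\|\hat s^{\rm n}\|.
\end{aligned}\tag{3.14}$$

**Lemma 3.4.2** *Let AM1 and AM2 hold, and let $\hat s^{\rm n},\hat s$ lie in the trust region and satisfy (3.14). Assume also that*

$$\|g_k\|\le C\big(\chi_k^M(0)+\rho_kb\big),\qquad\nabla m_k^l(0)^T\hat s^{\rm n}\le Cb\|\hat s^{\rm n}\|.$$

*There are $\xi,\kappa_s>0$, depending only on $\beta$ and the constants in these hypotheses, such that (3.3) holds whenever $\rho_k\ge1/\xi$ and $\|v_k\|\le\xi\|g_k\|$.*

**Proof:** Let $D=\max\{\chi_k^M(0),\rho_kb\}$. Then $\pi_k\le\|g_k\|\le CD$ and $\Delta\le CD/\rho_k$. Write

$$Pred_k(\hat s)=[m_k^l(0)-m_k^l(\hat s^{\rm n})]+[m_k^l(\hat s^{\rm n})-m_k^l(\hat s)]+\frac{\rho_k}2[b^2-\|m_k^h(\hat s)\|^2]-v_k^T\hat s.$$

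The first term is at least $-C(b+\Delta)\Delta\ge-C\xi D\Delta$. The last is also at least $-C\xi D\Delta$. The two middle terms are nonnegative.

If $D=\rho_kb$, then $\Delta\le Cb$, and the third term is at least $aD\Delta$. Otherwise $\chi_k^M(\hat s^{\rm n})\ge D/2\ge\Delta$ for small $\xi$, and the second term is at least $aD\Delta$. In both cases $Pred_k(\hat s)\ge(a-C\xi)D\Delta$, which proves the claim. □

## 4 Optimal Control Problems

### 4.1 Problem Structure

From now on $x=(y,u)$ and $W=(I,0)^T$. We collect the state and the adjoint in $w=(y,\lambda)$ and write $z=(w,u)$ and $g_k=(g_w,g_u)$. Then $h=\nabla_wl$, and

$$g_w=h_k+\rho_kK^Th_k,\qquad K=h_w(z_k)=\begin{pmatrix}\nabla_{yy}^2l&c_y^T\\c_y&0\end{pmatrix}.\tag{4.1}$$

By A2, A3 and Lemma 3.3.2, both $K$ and $K^{-1}$ are bounded by a constant.

We also view $w$ as a matrix, equipped with the Frobenius norm. Its columns are $y$ and $\lambda$ or, in a time dependent problem, their values at the individual time steps. A coarse model confines all columns to a subspace $V$. We fix one of two families of *admissible* subspaces:

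- **Grids.** $V$ is spanned by coordinate vectors. With hierarchical basis coordinates, this includes the coarse spaces of [22].
- **Reduced bases.** $V$ is any subspace.

Let $V(w)$ be the smallest admissible space containing the columns of $w$, and set $|w|=\dim V(w)$. This is the number of nonzero rows in the first case and the rank in the second.

We expand $w$ into mutually orthogonal terms of nonincreasing norm. The terms are its rows in the first case, and the terms of its singular value decomposition in the second. Let $w^{(n)}$ be the sum of the first $n$ terms, and let $\Pi_V$ project columns orthogonally onto $V$. Then $V(w^{(n)})\subset V(w)$, and

$$\sigma_n(w):=\min_{|v|\le n}\|w-v\|=\|w-w^{(n)}\|,\qquad\max_{\dim V\le n}\|\Pi_Vw\|=\|w^{(n)}\|.\tag{4.2}$$

The maximum is over admissible spaces and is attained at $V(w^{(n)})$. For grids these facts are immediate, and for reduced bases they are the Eckart–Young theorem. Finally, we define

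$$n(w,\epsilon)=\min\{n\ge0:\sigma_n(w)\le\epsilon\}.$$

### 4.2 Model Construction

As in [22], we keep all controls.

**Refinement.** Put $g^\perp=g_w-\Pi_{V(w_k)}g_w$. Let $\mu_k$ be the least integer $\mu\ge0$ with

$$\|g_u\|^2+\|\Pi_{V(w_k)}g_w\|^2+\|(g^\perp)^{(\mu)}\|^2\ge\theta^2\|g_k\|^2.\tag{4.3}$$

Set

$$V_k=V(w_k)\oplus V\big((g^\perp)^{(\mu_k)}\big),\qquad d_k=\dim V_k=|w_k|+\mu_k.$$

Let the columns of $P_k$ be an orthonormal basis of the space of all $(w,u)$ with $V(w)\subset V_k$. For $\mu=\mu_k$, the left hand side of (4.3) equals $\pi_k^2$. Hence (3.1) and AM2 hold.

Any models satisfying AM1 may be used. Under A4 these include the Galerkin models, in which $m_k^l(\hat s)=l(z_k+P_k\hat s)$ and $m_k^h(\hat s)$ consists of the coordinates of $\Pi_{V_k}h(z_k+P_k\hat s)$.

**Compression.** In step 5, first compute any $\hat s^0$ with

$$\|P_k\hat s^0\|\le\Delta/2,\qquad Pred_k(\hat s^0)\ge2\kappa_s\pi_k\Delta,$$

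which is possible by Lemma 3.4.1. Write $z_k+P_k\hat s^0=(\tilde w,\tilde u)$. Each point $(\tilde w^{(n)},\tilde u)$ has the form $z_k+P_k\hat s$. As the trial step, take the $\hat s$ with the least $n$ for which

$$\|P_k\hat s\|\le\Delta,\qquad Pred_k(\hat s)\ge\tfrac12Pred_k(\hat s^0).\tag{4.4}$$

This step satisfies (3.3), and finding it requires only model evaluations. By (3.5), there is a constant $a_c>0$ such that

$$\sigma_n(\tilde w)\le a_c\Delta\quad\text{implies (4.4).}\tag{4.5}$$

### 4.3 Size of the Models

Throughout this section A1–A4 and AM1 hold, and the construction of Section 4.2 is used. We assume $\theta\le\theta_*$ and $\rho_{-1}\ge\rho_*$, where the constants $\theta_*\le\frac12$ and $\rho_*\ge\bar\rho$ are determined in the proofs. By Lemma 3.3.3, the penalty parameter keeps the value $\rho=\rho_{-1}$. We put

$$t_k=\|g_k\|/\rho,\qquad\theta_k=\pi_k/\|g_k\|\in[\theta,1].$$

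The first lemma shows that the iterates stay close to exact states and adjoints once they have come close.

**Lemma 4.3.1** *There is a constant $\delta>0$ with the following property. If $\|h_j\|\le\delta$, then for every $k\ge j$ the equation $h(w,u_k)=0$ has a unique solution $w_k^\circ$ in a ball of constant radius about $w_k$. The error $e_k=w_k-w_k^\circ$ satisfies*

$$\|e_k\|\le C\|h_k\|\le Ct_k,\qquad\|h_k-Ke_k\|\le\tfrac12\|h_k\|.\tag{4.6}$$

**Proof:** Let $\kappa$ bound $\|K^{-1}\|$, and let $L>0$ be a Lipschitz constant of $h'$. Set $R=\min\{\Delta_{\max},1/(2\kappa L)\}$ and $\delta=R/(4\kappa)$. Since $\Psi$ in (3.8) does not increase along the iteration,

$$\|h_k\|^2\le2\Psi(z_j,\rho)\le\delta^2+C/\rho\le4\delta^2$$

if $\rho_*$ is large enough. Thus $2\kappa\|h_k\|\le R$.

The map $w\mapsto w-K^{-1}h(w,u_k)$ has Lipschitz constant at most $\frac12$ on the ball of radius $R$ about $w_k$. It maps the ball of radius $2\kappa\|h_k\|$ into itself. This gives existence, uniqueness and $\|e_k\|\le2\kappa\|h_k\|$. Moreover,

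$$\|h_k-Ke_k\|\le\tfrac L2\|e_k\|^2\le LR\kappa\|h_k\|\le\tfrac12\|h_k\|.$$

The bound $\|h_k\|\le Ct_k$ is part of (3.9). □

In the next two lemmas, $k\ge j$ and $\|h_j\|\le\delta$. We show that both the number of directions added and the number removed scale with $\theta_k^2$.

**Lemma 4.3.2** *There are constants $a_0,a_1>0$ such that $n_k:=n(w_k^\circ,a_0t_k)$ satisfies*

$$\mu_k\le n_k,\qquad a_1^2\mu_k\le\theta_k^2n_k.\tag{4.7}$$

**Proof:** We may assume $\mu_k>0$. Then (4.3) fails for $\mu=0$, so

$$\|g_w\|\ge\tfrac34\|g_k\|,\qquad\|\Pi_{V(w_k)}g_w\|<\theta\|g_k\|.\tag{4.8}$$

For large $\rho_*$ we have $\|h_k\|\le C\|g_k\|/\rho\le\frac14\|g_k\|$. Hence (4.1) gives $\rho\|K^Th_k\|\ge\frac12\|g_k\|$, and therefore $\|h_k\|\ge at_k$. By (4.1) and (4.6), again for large $\rho_*$,

$$\langle g_w,e_k\rangle=\langle h_k,e_k\rangle+\rho\langle h_k,Ke_k\rangle\ge\Big(\frac\rho2-C\Big)\|h_k\|^2\ge\frac\rho4\|h_k\|^2\ge2a_0\|g_k\|t_k.$$

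The last inequality fixes the constant $a_0$.

Let $v=(w_k^\circ)^{(n_k)}$. Since $\|w_k^\circ-v\|\le a_0t_k$,

$$\langle g_w,w_k-v\rangle\ge a_0\|g_k\|t_k,\qquad\|w_k-v\|\le Ct_k.$$

The columns of $w_k-v$ lie in $V(w_k)+V(v)$. So the projection of $g_w$ onto this space has norm at least $2a_1\|g_k\|$ for some constant $a_1$. We require $\theta_*\le a_1$.

Write $V(w_k)+V(v)$ as an orthogonal sum $V(w_k)\oplus V'$. The space $V'$ is admissible and has dimension at most $n_k$. By (4.2) and (4.8),

$$\|(g^\perp)^{(n_k)}\|\ge\|\Pi_{V'}g^\perp\|=\|\Pi_{V'}g_w\|\ge a_1\|g_k\|\ge\theta\|g_k\|.$$

Thus $\mu=n_k$ satisfies (4.3), and $\mu_k\le n_k$. Because the terms of $g^\perp$ have nonincreasing norms,

$$\pi_k^2\ge\|(g^\perp)^{(\mu_k)}\|^2\ge\frac{\mu_k}{n_k}\|(g^\perp)^{(n_k)}\|^2\ge\frac{\mu_k}{n_k}a_1^2\|g_k\|^2.$$

This is the second inequality in (4.7). □

**Lemma 4.3.3** *There are constants $C_1$ and $a_2\in(0,1]$ such that, with $\tau=a_2\theta^2/4$,*

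$$|w_{k+1}|\le\max\big\{C_1n_k,\;|w_k|-\lfloor\tau|w_k|\rfloor\big\}.\tag{4.9}$$

**Proof:** Consider the accepted trial, and let $\tilde w$ be as in the compression step. By step 4 and (3.11),

$$\gamma\theta_kt_k\le\Delta_k\le\beta t_k,$$

where $\gamma$ is a constant because A4 holds. With (4.6), this gives

$$\sigma_{n_k}(\tilde w)\le\|\tilde w-w_k\|+\|e_k\|+\sigma_{n_k}(w_k^\circ)\le C_2t_k.$$

Set $a_2=\min\{1,(a_c\gamma/C_2)^2\}$, $C_3=\max\{2,4/(a_1^2a_2)\}$ and $C_1=C_3+1$. We distinguish two cases.

*Case 1:* $|w_k|\le C_3n_k$. Then $|w_{k+1}|\le d_k=|w_k|+\mu_k\le C_1n_k$.

*Case 2:* $|w_k|>C_3n_k$. Then $d_k-n_k\ge|w_k|/2>0$. The expansion of $\tilde w$ has $d_k$ terms, if we append zeros where necessary. Its terms have nonincreasing norms, so for $0\le i\le d_k-n_k$,

$$\sigma_{d_k-i}(\tilde w)^2\le\frac i{d_k-n_k}\,\sigma_{n_k}(\tilde w)^2.$$

Choose $i=\lfloor a_2\theta_k^2(d_k-n_k)\rfloor$. The right hand side is then at most $a_2\theta_k^2C_2^2t_k^2\le a_c^2\Delta_k^2$. By (4.5), $|w_{k+1}|\le d_k-i$.

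The choice of $C_3$ and (4.7) give

$$a_2\theta_k^2(d_k-n_k)\ge\frac{a_2\theta_k^2}4|w_k|+\frac{a_2\theta^2}4|w_k|\ge\frac{\theta_k^2n_k}{a_1^2}+\tau|w_k|\ge\mu_k+\tau|w_k|.$$

Hence $i\ge\mu_k+\lfloor\tau|w_k|\rfloor$. Since $d_k=|w_k|+\mu_k$, inequality (4.9) follows. □

**Theorem 4.3.4** *Let A1–A4 and AM1 hold with $W=(I,0)^T$, and let Algorithm 3.1.1 use the construction of Section 4.2, with grids or with reduced bases. There are positive constants $\theta_*,\rho_*,\delta,a,C$ such that the following statements hold whenever $\theta\le\theta_*$ and $\rho=\rho_{-1}\ge\rho_*$.*

*i. There is an iterate $z_j$ with $j\le C\theta^{-2}$ and $\|h_j\|\le\delta$.*

*ii. If $\|h_j\|\le\delta$, then every model constructed in an iteration $k\ge j$ satisfies*

$$n(w_k^\circ,Cr_k)\le d_k\le b_k+C\max_{j\le i\le k}n\Big(w_i^\circ,\frac{r_i}{C\rho}\Big),\tag{4.10}$$

*where*

$$b_k\le\min\big\{|w_j|,\;(1-a\theta^2)^{k-j}|w_j|+C\theta^{-2}\big\}.$$

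**Proof:** i. By (3.9) and (3.13), $\sum_k\|h_k\|^2\le C\theta^{-2}$. So at most $C\theta^{-2}$ iterates have $\|h_k\|>\delta$. If the algorithm stops, its last iterate has $h_k=0$.

ii. We have $\|w_k-w_k^\circ\|\le C\|h_k\|\le Cr_k$. Therefore $d_k\ge|w_k|\ge n(w_k^\circ,Cr_k)$.

For the upper bound, let $T(b)=b-\lfloor\tau b\rfloor$. On the nonnegative integers, $T$ is nondecreasing and $T(b)\le\min\{b,(1-\tau)b+1\}$. Define $b_j=|w_j|$ and $b_{k+1}=T(b_k)$. Then $b_k\le|w_j|$ and $b_k\le(1-\tau)^{k-j}|w_j|+1/\tau$. Induction with (4.9) gives

$$|w_k|\le\max\Big\{b_k,\;C_1\max_{j\le i\le k}n_i\Big\}.$$

Finally, $d_k\le|w_k|+n_k$ by (4.7), and $a_0t_i\ge r_i/(C\rho)$ by (3.9). This proves (4.10). □

The two theorems combine as follows. In the setting of Theorem 4.3.4, suppose that $\|h_0\|\le\delta$ and that $n(w_k^\circ,\cdot)\le\bar n(\cdot)$ for all $k$, with a nonincreasing function $\bar n$. Then the algorithm reaches $r_k\le\epsilon$ within $C\rho^2\theta^{-2}\epsilon^{-2}$ iterations, and all models used until then satisfy

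$$d_k\le|w_0|+C\,\bar n\big(\epsilon/(C\rho)\big).\tag{4.11}$$

The algorithm does not use $\bar n$. If $\theta_*$ and $\rho_*$ are unknown, one can choose $\rho=1/\theta$ as a function of the tolerance that grows arbitrarily slowly to infinity. Both bounds then hold for all sufficiently small $\epsilon$.

### 4.4 Examples

**A problem on which (1.2) forces the finest grid.** Let $f=\frac12(u-1)^2$, $c_1=y_1-u$, and $c_i=y_i-\frac12y_{i-1}$ for $2\le i\le M$. We start at zero.

Suppose that the first coarse grid model of [22] omits some state component, and let $i$ be the first one omitted. The starting point is feasible and not critical. Hence (3.6), (3.11), (3.13) and AM5 of [22] force every trial step $s$ to be nonzero and feasible for the model. Its state components are then $2^{1-m}s_u$ for $m<i$ and zero for $m\ge i$. It follows that

$$\|s\|^2\le3s_u^2,\qquad\|c(s)\|^2=4^{1-i}s_u^2.$$

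Dividing (1.2) by $\rho$ and letting $\rho\to\infty$ gives $4^{1-i}\le6\kappa_2\Delta^p$. This cannot hold for all $\Delta>0$. Thus the first grid must contain all $M$ points. So must all later grids, since the grids in [22] are nested.

Now apply Algorithm 3.1.1 with Galerkin models. Here $\|c_y^{-1}\|\le2$, so $|\lambda^Tc|\le\|h\|^2$ and $\Phi_\rho\ge f+\|h\|^2$ for $\rho\ge4$. The set $\{f+\|h\|^2\le\frac12\}$ is bounded independently of $M$. Take for $\Omega$ a ball containing the closed $\Delta_{\max}$-neighborhood of its $x$-components. For $\rho\ge\max\{4,\rho_*\}$, induction shows that the penalty parameter is never increased and that the iterates stay in this set.

We have $h_0=0$ and $w_0=0$. The exact states are $u_k(1,\frac12,\frac14,\dots)$, and the exact adjoints vanish. For $\theta\le\theta_*$ and $\epsilon\le1$, inequality (4.11) gives $d_k\le C(1+\log(\rho/\epsilon))$, independently of $M$.

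**Burgers equation.** Consider the piecewise linear discretization of the problem in [22, Chapter 4], with viscosity $\nu$ and mesh size $\Delta x$. For $y$ and $\lambda$ we use the hierarchical basis, scaled to be orthonormal in $H_0^1(0,1)$. For $u$ we use an $L^2$-orthonormal basis. Assume that the iterates $x_k$ remain in a fixed ball, so that $\Omega$ can be taken to be a ball. Since $f$ and $c$ are quadratic and $H_0^1(0,1)\subset L^\infty(0,1)$, assumptions A1, A2 and A4 hold with mesh independent bounds.

Assumption A3 follows from the duality argument of Schatz [21]. In this paragraph, unmarked norms are $L^2$ norms. The matrix $c_y$ represents the form $B(v,\varphi)=\int_0^1(\nu v'-yv)\varphi'$. For a finite element function $v$, let $F$ be the dual norm of $B(v,\cdot)$ on the finite element space. Testing with $v$ gives

$$\nu\|v'\|\le F+\|y\|_\infty\|v\|.$$

Let $\varphi$ solve $-\nu\varphi''-y\varphi'=v$ with zero boundary values. Its derivative vanishes somewhere, so Gronwall's inequality gives $\|\varphi'\|+\|\varphi''\|\le C\|v\|$. The same estimate gives uniqueness, and hence existence, of $\varphi$. Inserting the interpolant of $\varphi$, we obtain

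$$\|v\|^2=B(v,\varphi)\le C(\Delta x\,\|v'\|+F)\|v\|.$$

For small $\Delta x$ the two displayed inequalities imply $\|v'\|\le CF$, which is A3.

Thus, for bounded iterates and a sufficiently fine original mesh, Theorems 3.3.5 and 4.3.4 apply with mesh independent constants. No fineness condition is placed on the coarse grids.

## 5 Summary and Future Work

For uniformly regular constraints and uniformly continuous second derivatives, we have removed the model error assumption and the assumption of bounded multipliers from the GTRSQP convergence theory, at the price of a modified merit function and a linear model correction. The residuals are square summable. For control problems with Lipschitz second derivatives, and for suitable marking and penalty parameters, the size of the coarse state space is bounded above and below by best approximation sizes of the exact states and adjoints.

The size bound concerns the subproblems and is not a bound on total work, since the merit function and its gradient are evaluated for the original problem. It would be useful to admit inexact evaluations and to reduce the control space as well. The numerical performance of the algorithm has not been tested.
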